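# $\ell_{1,p}$-Norm Regularization: A Short Proof of the Error Bound via Linearization of the Dual Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Zhang and So (2015) proved that a large class of $\ell_{1,p}$-regularized problems satisfies an error bound condition when $p\in[1,2]$ or $p=\infty$, and that the condition can fail for every $p\in(2,\infty)$. We give a short, self-contained proof of this theorem. The idea is to linearize the inequalities that define the dual unit ball. This produces a polyhedral function that vanishes only at optimal solutions and whose square is controlled by the optimality gap. It then remains to check one inequality at the vertices of a polytope. A single argument covers all $p\in[1,2]\cup\{\infty\}$, and it gives the error bound on every bounded set.

## 1. Introduction

Mixed norms are a standard tool for selecting variables in groups. They lead to convex problems of the form

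$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+P(x),\tag{1}$$

where $f$ is a smooth convex loss and

$$P(x)=\sum_{J\in\mathcal J}\omega_J\|x_J\|_p .$$

Here $\mathcal J$ is a partition of $\{1,\dots,n\}$, the weights $\omega_J$ are positive, and $p\in[1,\infty]$. The choice $p=1$ gives the LASSO (Tibshirani, 1996), and $p=2$ gives the Group-Lasso (Yuan & Lin, 2006).

First-order methods often solve (1) at a linear rate even though $f$ is not strongly convex. The usual explanation is an error bound (EB) condition, which compares the distance to the optimal set with the length of a proximal gradient step (Luo & Tseng, 1993). For $p\in\{1,\infty\}$ the condition goes back to Luo & Tseng (1992), and for $p=2$ to Tseng (2010). Zhou et al. (2015) settled all remaining exponents: the condition always holds for $p\in[1,2]\cup\{\infty\}$ and can fail for every other $p$.

Their proof establishes the upper Lipschitz continuity of a set-valued solution mapping. For $p\in\{1,\infty\}$ it invokes the theorem of Robinson (1981) on polyhedral multifunctions. For $p\in(1,2]$ it computes $(\partial P)^{-1}$, tracks which groups stay active under a perturbation, shows that the perturbed solution sets stay bounded, and applies Hoffman's bound and the linear regularity of polyhedra.

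Later work made this scheme more modular. Zhou & So (2017) reduce the EB condition to calmness of $(\partial P)^{-1}$ and bounded linear regularity. Drusvyatskiy & Lewis (2018) work with quadratic growth instead, which gives the shortest earlier route that we know. To apply it to (1), one must still do three things:

1. Identify the set $(\partial P)^{-1}(u)$, treating polyhedral norms, active groups and inactive groups separately.
2. Prove in each case that $P-\langle u,\cdot\rangle$ grows quadratically away from this set.
3. Intersect this set with an affine space by means of a linear regularity theorem.

Growth estimates that include $p>2$ have been obtained by facial reduction on $p$-cones (Lindstrom et al., 2021) and from a general theory of convex inequality systems (Yi et al., 2026). Li & Li (2026) derive primal and dual error bounds from existing subregularity results for the regularizer. The hypothesis closest to ours appears in Yu et al. (2022, Section 4.4), who treat support functions of $C^2$-cone reducible sets under a bounded linear regularity assumption.

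Our contribution is a proof in which $(\partial P)^{-1}$ never appears. One Taylor expansion of the constraints of the dual ball (Lemma 1) replaces steps 1 and 2, without distinguishing active from inactive groups. Its output is a polyhedral function, so step 3 becomes a check at finitely many vertices (Lemma 2). The argument also explains the range $[1,2]\cup\{\infty\}$: for these exponents, the dual ball is defined by finitely many $C^2$ convex inequalities. The whole proof is in Sections 3 and 4, and it quotes no error bound or regularity theorem.

Several ingredients are borrowed. Lemma 2 is a bounded form of the theorem of Hoffman (1952), and we regard its vertex proof as folklore. The splitting (9) and the strategy of passing through quadratic growth follow Drusvyatskiy & Lewis (2018). Outer linearization is familiar from cutting-plane methods (Kelley, 1960), and the last step of Lemma 1 is the usual passage from smoothness to growth of a conjugate. What we believe to be new is the use of the two-sided estimate (7) in place of any analysis of $(\partial P)^{-1}$.

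Throughout, $\|\cdot\|$ is the Euclidean norm, $d(x,\mathcal S)$ is the Euclidean distance from $x$ to $\mathcal S$, and $q$ is the Hölder conjugate of $p$. A cube is a set $[-r,r]^n$ with $r>0$.

## 2. Preliminaries

### 2.1. Basic Setup

We work under the hypotheses of Zhou et al. (2015).

**Assumption 1** *(a) We have $f(x)=h(Ax)$, where $A\in\mathbb R^{m\times n}$ and the function $h:\mathbb R^m\to\mathbb R$ has a Lipschitz continuous gradient and is strongly convex on each compact convex set.*

*(b) The set $\mathcal X$ of optimal solutions of (1) is non-empty.*

We write $v^*$ for the optimal value and $L>0$ for a Lipschitz constant of $\nabla f$.

### 2.2. Error Bound Condition

The residual function of (1) is

$$R(x):=\operatorname*{argmin}_{e\in\mathbb R^n}\Big\{\langle\nabla f(x),e\rangle+P(x+e)+\tfrac12\|e\|^2\Big\}.\tag{2}$$

We use it only through its optimality condition

$$-\nabla f(x)-R(x)\in\partial P(x+R(x)).\tag{3}$$

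**Definition 1 (EB Condition)** *Problem (1) satisfies the EB condition on a set $\mathcal U$ if there is a constant $\kappa>0$ with*

$$d(x,\mathcal X)\le\kappa\|R(x)\|\quad\text{for all }x\in\mathcal U.\tag{4}$$

*It satisfies the local EB condition if this is true for some neighborhood $\mathcal U$ of $\mathcal X$.*

### 2.3. Dual Balls and Polytopes

We need two textbook facts. First, if $P$ is a norm, then its dual ball $\mathcal D:=\{w\mid\langle w,x\rangle\le P(x)\text{ for all }x\}$ is compact, and

$$P(x)=\max_{w\in\mathcal D}\langle w,x\rangle,\qquad \partial P(x)=\{w\in\mathcal D\mid\langle w,x\rangle=P(x)\}.\tag{5}$$

Second, a polytope (a bounded polyhedron) is the convex hull of its finitely many vertices. Hence a convex function on a polytope attains its maximum at a vertex.

We call a function *polyhedral* if it is the maximum of finitely many affine functions.

## 3. A Sufficient Condition for the EB Condition

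In this section, $P$ is any norm whose dual ball can be written as

$$\mathcal D=\{w\in\mathbb R^n\mid c_i(w)\le1,\ i=1,\dots,N\},\tag{6}$$

where each $c_i:\mathbb R^n\to\mathbb R$ is convex and $C^2$, with $c_i(\mathbf 0)=0$.

**Theorem 1** *Suppose that Assumption 1 holds and that $P$ is a norm satisfying (6). Then $\mathcal X$ is bounded, and the EB condition holds on every bounded set.*

The proof rests on two lemmas. The first compares a tilted norm with a polyhedral function.

**Lemma 1** *Let $u\in\mathcal D$, let $G(x):=P(x)-\langle u,x\rangle$, and let $\mathcal Q$ be a cube. There exist a polyhedral function $\widehat G$ and a constant $M>0$ such that*

$$0\le G\le\widehat G\le2\sqrt{MG}\quad\text{on }\mathcal Q.\tag{7}$$

**Proof** Take a cube $\mathcal B\supseteq\mathcal D$ and linearize all the constraints in (6) at $u$:

$$\widehat{\mathcal D}:=\{w\in\mathcal B\mid c_i(u)+\langle\nabla c_i(u),w-u\rangle\le1\ \text{ for all }i\},\qquad \widehat G(x):=\max_{w\in\widehat{\mathcal D}}\langle w-u,x\rangle.$$

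Since $\widehat{\mathcal D}$ is a polytope, $\widehat G$ is polyhedral. Convexity of the $c_i$ gives $\mathcal D\subseteq\widehat{\mathcal D}$, so $0\le G\le\widehat G$ by (5).

By Taylor's theorem on $\mathcal B$, there is a $K>0$ such that for all $i$, all $w\in\widehat{\mathcal D}$ and all $t\in[0,1]$,

$$c_i(u+t(w-u))\le c_i(u)+t\langle\nabla c_i(u),w-u\rangle+Kt^2\le1+Kt^2 .$$

The second inequality holds because the part that is affine in $t$ is at most $1$ at both $t=0$ and $t=1$. As $c_i$ is convex and $c_i(\mathbf 0)=0$, it follows that $(u+t(w-u))/(1+Kt^2)\in\mathcal D$. In other words, $\langle u+t(w-u),x\rangle\le(1+Kt^2)P(x)$ for all $x$. Maximizing over $w$ gives

$$t\,\widehat G(x)\le G(x)+Kt^2P(x).\tag{8}$$

Let $M>0$ bound both $\widehat G$ and $KP$ on $\mathcal Q$. For $x\in\mathcal Q$, the choice $t=\widehat G(x)/(2M)$ in (8) yields $\widehat G(x)^2\le4MG(x)$. □

For instance, let $P$ be the Euclidean norm on $\mathbb R^2$, with $c_1(w)=\|w\|^2$, $u=(1,0)$ and $\mathcal B=[-1,1]^2$. The lemma replaces the disc by its circumscribed square, and $G(x)=\|x\|_2-x_1$ by $\widehat G(x)=\|x\|_1-x_1$.

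The second lemma compares a polyhedral function with a distance.

**Lemma 2** *Let $\mathcal S$ be a non-empty closed convex set and $\mathcal Q$ a cube. Let $\Phi$ be a polyhedral function that is non-negative on $\mathcal Q$ and positive on $\mathcal Q\setminus\mathcal S$. Then there is a $\theta>0$ such that $d(x,\mathcal S)\le\theta\,\Phi(x)$ for all $x\in\mathcal Q$.*

**Proof** Consider the polytope $\{(x,s)\mid x\in\mathcal Q,\ \Phi(x)\le s\le\max_{\mathcal Q}\Phi\}$. At each vertex, either $s>0$, or $s=0$ and $x\in\mathcal S$. So for large $\theta$, the convex function $d(x,\mathcal S)-\theta s$ is non-positive at every vertex, and hence on the whole polytope. Take $s=\Phi(x)$. □

**Proof of Theorem 1** *Step 1: quadratic growth.* Fix $\bar x\in\mathcal X$ and a cube $\mathcal Q\ni\bar x$. Put $\bar y:=A\bar x$ and $u:=-A^T\nabla h(\bar y)$. Optimality of $\bar x$ means that $u\in\partial P(\bar x)$, so $u\in\mathcal D$ and $P(\bar x)=\langle u,\bar x\rangle$. Let $G,\widehat G,M$ be as in Lemma 1. Since $h$ is strongly convex on $A\mathcal Q$, there is a $\sigma>0$ such that for all $x\in\mathcal Q$,

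$$\begin{aligned}F(x)-v^*&=\big[h(Ax)-h(\bar y)-\langle\nabla h(\bar y),Ax-\bar y\rangle\big]+G(x)\\&\ge\sigma\|Ax-\bar y\|_\infty^2+G(x).\end{aligned}\tag{9}$$

As $\mathcal Q$ can be arbitrarily large, every $x\in\mathcal X$ satisfies $Ax=\bar y$, and therefore $P(x)=P(\bar x)$. Thus $\mathcal X$ is bounded.

Now consider the polyhedral function

$$\Phi(x):=\max\big\{\|Ax-\bar y\|_\infty,\ \widehat G(x)\big\}.$$

If $x\in\mathcal Q$ and $\Phi(x)=0$, then $Ax=\bar y$ and $G(x)=0$, so $x\in\mathcal X$ by the equality in (9). Hence Lemma 2 applies with $\mathcal S=\mathcal X$. Together with (7) and (9), it gives

$$d(x,\mathcal X)^2\le\theta^2\Phi(x)^2\le C\,(F(x)-v^*)\quad\text{for all }x\in\mathcal Q,\tag{10}$$

where $C=\theta^2\max\{1/\sigma,4M\}$.

*Step 2: the residual.* Let $\mathcal U$ be bounded. By (3) and (5), $R(x)\in-\nabla f(x)-\mathcal D$, so $R$ is bounded on $\mathcal U$. Choose $\mathcal Q$ to contain $z:=x+R(x)$ for every $x\in\mathcal U$.

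By (3), the vector $\nabla f(z)-\nabla f(x)-R(x)$ is a subgradient of $F$ at $z$, and its norm is at most $(L+1)\|R(x)\|$. Applying (10), and then the subgradient inequality with the point of $\mathcal X$ nearest to $z$, we get

$$d(z,\mathcal X)^2\le C\,(F(z)-v^*)\le C(L+1)\|R(x)\|\,d(z,\mathcal X).$$

Therefore $d(x,\mathcal X)\le\|R(x)\|+d(z,\mathcal X)\le\big(1+C(L+1)\big)\|R(x)\|$. □

## 4. EB Condition for $\ell_{1,p}$-Regularization

We return to the $\ell_{1,p}$-norm and prove the theorem of Zhou et al. (2015).

**Theorem 2** *(a) Let $p\in[1,2]$ or $p=\infty$. Under Assumption 1, problem (1) satisfies the EB condition on every bounded set. In particular, it satisfies the local EB condition, with $\mathcal U=\{x\mid d(x,\mathcal X)\le\rho\}$ for any $\rho>0$.*

*(b) For every $p\in(2,\infty)$, there is an instance of (1) that satisfies Assumption 1 but not the local EB condition.*

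### 4.1. EB Condition Holds when $p\in[1,2]$ or $p=\infty$

**Proof of Theorem 2(a)** By the duality of $\ell_p$ and $\ell_q$, the dual ball is $\mathcal D=\{w\mid\|w_J\|_q\le\omega_J\text{ for all }J\in\mathcal J\}$. It has the form (6), with the following functions for each $J\in\mathcal J$:

- for $p=1$, the linear functions $\pm w_j/\omega_J$ with $j\in J$;
- for $p=\infty$, the linear functions $\langle s,w_J\rangle/\omega_J$ with $s\in\{-1,1\}^{J}$;
- for $p\in(1,2]$, the convex function $\sum_{j\in J}|w_j/\omega_J|^q$, which is $C^2$ because $q\ge2$.

The claim now follows from Theorem 1. □

### 4.2. EB Condition Fails when $p\in(2,\infty)$

We keep the instance of Zhou et al. (2015), but test it along a straight line. The residual need not be computed, because it is dominated by the gradient (cf. Drusvyatskiy & Lewis, 2018, Theorem 3.5).

**Proof of Theorem 2(b)** On $\mathbb R^2$, let $F(x)=\frac12(x_1-2)^2+\|x\|_p$. Then

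$$F(x)\ge\tfrac12(x_1-2)^2+x_1=\tfrac32+\tfrac12(x_1-1)^2,$$

with strict inequality if $x_2\ne0$. Since $F(1,0)=\frac32$, we have $\mathcal X=\{(1,0)\}$, and Assumption 1 holds with $A=[1,0]$.

Let $x=(1,t)$ with $0<t\le1$, so that $d(x,\mathcal X)=t$. The norm $P$ is differentiable at $x$, and

$$\nabla F(x)=(a-1,\ a\,t^{p-1}),\qquad a:=(1+t^p)^{-1/q}\in[1-t^p,1].$$

By (3) and the monotonicity of $\partial P$, we have $\langle-\nabla F(x)-R(x),R(x)\rangle\ge0$. Hence

$$\|R(x)\|\le\|\nabla F(x)\|\le t^p+t^{p-1}\le2t^{p-1}.$$

Since $p>2$, the ratio $\|R(x)\|/d(x,\mathcal X)\le2t^{p-2}$ tends to $0$ as $t\downarrow0$. So (4) fails on every neighborhood of $\mathcal X$. □

## 5. Convergence Rates of First-Order Methods

Zhou et al. (2015) obtain linear rates for the proximal gradient method and the block coordinate gradient descent method (Tseng & Yun, 2009) by inserting the EB condition into known convergence theorems. Theorem 2(a) supplies the same input, so those conclusions are unchanged. For the proximal gradient method, the rate also follows directly from (10) by a standard argument (cf. Necoara et al., 2019), which we include for convenience.

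**Corollary 1** *Suppose that Assumption 1 holds and that $p\in[1,2]$ or $p=\infty$. Let $x^{k+1}=\operatorname{prox}_{\alpha_kP}(x^k-\alpha_k\nabla f(x^k))$, where $0<\alpha\le\alpha_k\le1/L$. Then $F(x^k)$ converges Q-linearly to $v^*$, and $x^k$ converges R-linearly to a point of $\mathcal X$.*

**Proof** By Lemma 2.3 of Beck & Teboulle (2009), for every $y\in\mathbb R^n$,

$$2\alpha_k\big(F(x^{k+1})-F(y)\big)\le\|x^k-y\|^2-\|x^{k+1}-y\|^2 .$$

Thus $\|x^k-y\|$ is non-increasing for each $y\in\mathcal X$. The iterates therefore stay in a cube, on which (10) holds. Let $\bar x^k$ be the projection of $x^k$ onto $\mathcal X$, and let $r_k:=\|x^k-\bar x^k\|$.

Taking $y=\bar x^k$ gives $(1+2\alpha/C)\,r_{k+1}^2\le r_k^2$. Since $\|x^j-x^k\|\le2r_k$ for $j\ge k$, the iterates converge R-linearly to a point of $\mathcal X$.

Taking $y=x^k+\lambda(\bar x^k-x^k)$ with $\lambda=\min\{1,\alpha/C\}$ gives

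$$F(x^{k+1})-v^*\le(1-\lambda)(F(x^k)-v^*)+\frac{\lambda^2r_k^2}{2\alpha}\le\Big(1-\frac\lambda2\Big)(F(x^k)-v^*).\qquad\square$$

## 6. Supplementary Material: Upper Lipschitz Continuity

The main technical step of Zhou et al. (2015), their Theorem 2, states that for $p\in(1,2]$ the mapping

$$\Sigma(y,g):=\{x\in\mathbb R^n\mid Ax=y,\ -g\in\partial P(x)\}$$

is upper Lipschitz continuous wherever it is non-empty and bounded. Our proof does not need this statement, but Lemmas 1 and 2 imply it as well.

**Proposition 1** *Let $P$ be a norm satisfying (6), and suppose that $\mathcal S:=\Sigma(y,g)$ is non-empty and bounded. Then $\mathcal S$ is closed, and there is a constant $C\ge1$ such that*

$$d(x,\mathcal S)\le2C\varepsilon\quad\text{whenever }x\in\Sigma(y',g')\text{ and }\varepsilon:=\|(y',g')-(y,g)\|<\frac1{2C}.$$

**Proof** Since $\mathcal S\neq\emptyset$, the vector $u:=-g$ lies in $\mathcal D$. Apply Lemma 1 on a cube containing $\{x\mid d(x,\mathcal S)\le1\}$. By (5), $\mathcal S$ is the zero set of the non-negative convex function $H(x):=\|Ax-y\|^2+G(x)$, so it is closed and convex.

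Write $r:=d(x,\mathcal S)$. Lemma 2 with $\Phi(x)=\max\{\|Ax-y\|_\infty,\widehat G(x)\}$, combined with (7), gives a constant $C\ge1$ such that $r^2\le CH(x)$ whenever $r\le1$. If $r>1$, let $\bar x$ be the projection of $x$ onto $\mathcal S$. The point $x':=\bar x+(x-\bar x)/r$ is at distance $1$ from $\mathcal S$, so convexity gives $1\le CH(x')\le CH(x)/r$. Hence, for every $x$,

$$r\min\{r,1\}\le CH(x).$$

Now let $x\in\Sigma(y',g')$. We may assume that $r>\varepsilon$, since otherwise the claim is immediate. As $g-g'\in\partial G(x)$ and $G$ vanishes on $\mathcal S$, we have $G(x)\le\varepsilon r$. Thus $H(x)\le\varepsilon^2+\varepsilon r\le2\varepsilon r$. It follows that $\min\{r,1\}\le2C\varepsilon<1$, and so $r\le2C\varepsilon$. □
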